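# Learning Partial-Monotone Submodular Functions under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting the value of a set from random examples, up to a small multiplicative error, is a basic learning task. For submodular functions under product distributions, Balcan and Harvey [1] obtained a factor of $O(\log(1/\epsilon))$ on all but an $\epsilon$ fraction of the distribution, provided that the function is monotone, is Lipschitz, and has no small non-zero values. Feldman and Vondrák [10] removed these assumptions and obtained a factor of $1+\gamma$, but only for the uniform distribution. We show that neither kind of restriction is needed. For every fixed $\gamma>0$, every non-negative submodular function on $n$ items can be learned within a factor of $1+\gamma$, under every product distribution, from $\mathrm{poly}(n,1/\epsilon)$ examples. This learner is not computationally efficient. A second learner attains the same factor in time $n^{O(\log(1/\epsilon)/\gamma)}$ and also handles XOS functions. Both analyses start from the partial-monotonicity inequalities of Tang and Yuan [16]. We further show that the exponent of $n$ must be $\Omega(1/\gamma)$, and that XOS functions admit no polynomial sample bound for any constant factor.

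## 1 Introduction

We study the problem of learning an unknown set function from examples. Each example is a random set of items together with its value, and each item enters the set independently with its own probability. The aim is to predict the value of a new set within a multiplicative factor $\alpha$, except with probability $\epsilon$. This is the PMAC model of [1]. As an illustration, consider a retailer who records the revenue of the assortment that happens to be in stock each day. Some products are almost always available and others almost never. Prices differ by orders of magnitude, and a cheap product can lower revenue by drawing customers from an expensive one. Diminishing returns is a reasonable assumption here, while monotonicity, bounded marginal values and uniformly random sets are not.

Under arbitrary distributions, even monotone submodular functions require $\alpha=\tilde\Omega(n^{1/3})$ [1]. Existing positive results for product distributions restrict either the function or the distribution. The factor $O(\log(1/\epsilon))$ of [1] holds for monotone $1$-Lipschitz functions whose non-zero values are at least $1$. The factor $1+\gamma$ of [10] holds for all non-negative submodular functions under the uniform distribution, and it relies on approximation by functions of few items. Such approximations do not exist for skewed distributions. For instance, if each item appears with probability $1/n$, then $f(S)=\max_{i\in S}2^i$ has its typical values spread over $\Omega(n)$ scales. This leaves a question that, to our knowledge, has remained open: *can every non-negative submodular function be PMAC-learned within a constant factor under every product distribution?*

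We show that the answer is yes, for every constant greater than one. There are three results.

1. For every $\gamma>0$ there is a constant $C$ such that $(n/\epsilon)^C$ examples suffice for the factor $1+\gamma$ (Theorem 2). This is our main result. It bounds the number of examples only, not the running time.
2. For functions with monotonicity ratio $m\in[0,1]$, regression with polynomials of degree $r=O((2-m)\log(1/\epsilon)/\gamma)$ attains the factor $1+\gamma$ in time $n^{O(r)}$ (Theorem 1). The case $m=0$ covers all non-negative submodular functions. The same algorithm learns XOS functions.
3. The constant $C$ must be $\Omega(1/\gamma)$, and the first result fails for XOS functions at every constant factor (Theorem 3).

Table 1 compares these bounds with earlier ones.

| Source | Functions | Distribution | Factor | Cost |
|---|---|---|---|---|
| [1] | monotone submodular, $1$-Lipschitz, non-zero values $\ge1$ | product | $O(\log\frac1\epsilon)$ | $\mathrm{poly}(n,1/\epsilon)$ time |
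| [8] | coverage | uniform | $1+\gamma$ | $\mathrm{poly}(n,1/\epsilon,1/\gamma)$ time |
| [10] | submodular | uniform | $1+\gamma$ | $\tilde O(n^2)\,2^{\tilde O(1/(\gamma\epsilon)^2)}$ time |
| this work | submodular or XOS | product | $1+\gamma$ | $n^{O(\log(1/\epsilon)/\gamma)}$ time |
| this work | submodular | product | $1+\gamma$ | $(n/\epsilon)^{C(\gamma)}$ examples |

*Table 1. Multiplicative learning guarantees for non-negative set functions.*

*Additional related work.* The monotonicity ratio was introduced in [12] and developed in [15]. Tang and Yuan [16] extended it to policies. Their analysis, which builds on sampling arguments going back to [7, 4], rests on one idea: additions to a solution share a total loss of at most a $1-m$ fraction of its value, so a sparse random addition does little harm. We turn this idea into a system of prices (Lemma 1) and apply it to the set whose value is being predicted. Lemma 1 strengthens the self-bounding property of submodular functions [17].

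Learning with *additive* error was studied in [11, 5, 9]. Section 3 uses polynomial regression [13, 2], as does [5]. Section 4 borrows from [11] the plan of isolating a Lipschitz part and applying concentration. The sampling step in Lemma 4 is in the spirit of the one-way communication protocols of [14].

## 2 Preliminaries

### 2.1 Items, Functions and Distributions

Let $E$ be a set of $n\ge2$ items and let $f:2^E\to\mathbb R_{\ge0}$. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and $w(S)=\sum_{i\in S}w_i$ for a vector $w$.

**Definition 1.** The function $f$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. It is *XOS* if it is a maximum of functions $w(S)$ with $w\ge0$.

**Definition 2.** The function $f$ is *$m$-monotone* if $f(T)\ge mf(S)$ whenever $S\subseteq T$. The largest such $m\in[0,1]$ is its *monotonicity ratio*.

Thus $1$-monotone means monotone, and every non-negative function is $0$-monotone.

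A *product distribution* $\mu$ includes each item $i$ independently with some probability $p_i$. A set is *$\beta$-random* if all these probabilities equal $\beta$. Unless stated otherwise, probabilities are over $S\sim\mu$.

### 2.2 Problem Formulation

Let $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$. The learner knows neither $f$ nor $\mu$. It receives independent examples $(S,f(S))$ with $S\sim\mu$. With probability at least $1-\delta$ it must output a function $h$ such that
$$\P[h(S)\le f(S)\le(1+\gamma)h(S)]\ge1-\epsilon. \tag{1}$$
In the upper bounds it suffices to succeed with probability $2/3$. Indeed, one can run the learner $O(\log(1/\delta))$ times with error $\epsilon/2$ and keep the hypothesis that does best on fresh examples.

### 2.3 Additional Notations

We first attach prices to the changes that can be made to a set.

**Lemma 1.** *Let $f$ be non-negative, submodular and $m$-monotone. For every $S$ there is a vector $w\ge0$ with $w(E)\le(2-m)f(S)$ such that*
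$$f(T)\ge f(S)-w(S\triangle T)\quad\text{for all }T\subseteq E.$$
*The same holds for XOS functions with $m=1$.*

*Proof:* For $A\subseteq E\setminus S$ let $u(A)=\min_{A'\subseteq A}f(S\cup A')$. Taking the union and the intersection of two minimizers shows that $u$ is submodular. It is also non-increasing, with $u(\emptyset)=f(S)$ and $u(E\setminus S)\ge mf(S)$.

Order $E\setminus S$ as $i_1,i_2,\dots$ and put
$$w_{i_l}=u(\{i_1,\dots,i_{l-1}\})-u(\{i_1,\dots,i_l\})\ge0.$$
These prices sum to at most $(1-m)f(S)$, and submodularity of $u$ gives $f(S\cup A)\ge u(A)\ge f(S)-w(A)$.

The same construction, applied to the non-negative submodular function $B\mapsto f(S\setminus B)$, gives prices on $S$ with $w(S)\le f(S)$ and $f(S\setminus B)\ge f(S)-w(B)$. The claim now follows from $f(T)\ge f(S\cup T)+f(S\cap T)-f(S)$.

For an XOS function, take a vector attaining the maximum at $S$ and set its entries outside $S$ to zero. $\Box$

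For disjoint $A,B\subseteq E\setminus S$, these prices give $f(S\cup A)+f(S\cup B)\ge(1+m)f(S)$, which is the set version of Lemma 2 in [16].

We next reduce learning to classification. Let $b=(1+\gamma)^{1/3}$. The *level* of a number $v>0$ is $\lfloor\log_bv\rfloor$, and the level of $0$ is $-\infty$. Let $\kappa(S)$ be the level of $f(S)$. An integer $k$ is *occupied* if $\kappa(S)=k$ for some $S$.

**Definition 3.** A function $c:2^E\to\{0,1\}$ *errs on $S$ at level $k$* if either $\kappa(S)=k$ and $c(S)=0$, or $|\kappa(S)-k|\ge2$ and $c(S)=1$. The probability of this event is denoted by $\mathrm{err}_k(c)$.

**Lemma 2.** *Let $f$ be non-negative submodular or XOS.*

*(a) At most $N=O(n^2\log n/\gamma)$ levels are occupied.*

*(b) Let $(c_k)_{k\in\mathbb Z}$ be $\{0,1\}$-valued functions, finitely many of them non-zero. Put $h(S)=b^{k-1}$ for the largest $k$ with $c_k(S)=1$, and $h(S)=0$ if there is none. If $\sum_k\mathrm{err}_k(c_k)\le\epsilon$, then $h$ satisfies (1).*

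*Proof:* (a) For submodular $f$ we follow [6]. Let $T_{ij}$ minimize $f$ among the sets that contain $i$ and omit $j$. If $S\ne\emptyset,E$, then $S=\bigcup_{i\in S}\bigcap_{j\notin S}T_{ij}$. The value of a union or an intersection is at most the sum of the values. Hence $\lambda\le f(S)\le n^2\lambda$, where $\lambda=\max_{i\in S,j\notin S}f(T_{ij})$ takes at most $n^2$ different values. For XOS functions, $\lambda\le f(S)\le n\lambda$ with $\lambda=\max_{i\in S}f(\{i\})$.

(b) Suppose that no $c_k$ errs on $S$. If $f(S)=0$, then all $c_k(S)$ vanish. Otherwise some $c_k(S)$ equals $1$, and every such $k$ satisfies $b^{k-1}\le f(S)<b^{k+2}$. $\Box$

## 3 Constant Error

We begin with a learner that runs in polynomial time when $\epsilon$ and $\gamma$ are constants. Identify sets with their indicator vectors. The *level-$k$ loss* of a polynomial $P$ on a set $S$ is
$$\begin{cases}\max\{1-P(S),0\}&\text{if }\kappa(S)=k,\\ \max\{P(S),0\}&\text{if }|\kappa(S)-k|\ge2,\\ 0&\text{otherwise.}\end{cases}$$
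Put
$$\beta=\frac{1-1/b}{4(2-m)},\qquad r=\left\lceil\frac1\beta\ln\frac{400}{\epsilon}\right\rceil .$$
One may always take $m=0$ when the monotonicity ratio is unknown.

**Algorithm 1** (Level-wise Polynomial Regression)

1. Draw $M=O\big(N^2((n+1)^r+\log N)/\epsilon^2\big)$ examples.
2. For each integer level $k$ that occurs in the sample, use linear programming to find a multilinear polynomial $P_k$ of degree at most $r$ with minimum empirical level-$k$ loss. Set $P_k=0$ for all other $k$.
3. Let $c_k=\mathbf 1[P_k\ge1/2]$ and return the function $h$ of Lemma 2(b).

**Theorem 1.** *Let $f$ be non-negative, submodular and $m$-monotone, or let $f$ be XOS and $m=1$. Under every product distribution, Algorithm 1 satisfies (1) with probability at least $2/3$. It runs in time $n^{O(r)}$, where $r=O((2-m)\log(1/\epsilon)/\gamma)$.*

*Proof:* The algorithm solves at most $N$ linear programs of size $n^{O(r)}$, which gives the running time. For the error, let $z_k$ be the minimum expected level-$k$ loss of a polynomial of degree at most $r$. The following lemma bounds all of these losses together.

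**Lemma 3.** $\sum_kz_k\le16e^{-\beta r}$.

*Proof:* Let $R$ be a $\beta$-random subset of $E$, and define
$$f_R(S)=\min\{f(T):S\triangle T\subseteq R\}.$$
This function depends only on $S\setminus R$. By Lemma 1, $f(S)-w(R)\le f_R(S)\le f(S)$, and $\mathbb E_R\,w(R)\le\beta(2-m)f(S)$. Markov's inequality then gives, for every $S$,
$$\P_R[f_R(S)\ge f(S)/b]\ge3/4. \tag{2}$$

Fix $k$. Let $\phi_R(S)$ indicate that the level of $f_R(S)$ is $k-1$ or $k$, and let $\pi_k=\mathbb E_{R,S}\,\phi_R(S)$. Clearly $\sum_k\pi_k\le2$. By (2), $\mathbb E_R\,\phi_R(S)$ is at least $3/4$ when $\kappa(S)=k$, and at most $1/4$ when $|\kappa(S)-k|\ge2$.

The expected loss of $P$ is the maximum of $\mathbb E[a(1-P)+a'P]$ over functions $a,a':2^E\to[0,1]$ supported on $\{\kappa=k\}$ and $\{|\kappa-k|\ge2\}$ respectively. By linear programming duality, there is such a pair for which $\mathbb Ea=z_k$ and $\nu=a-a'$ is orthogonal to every polynomial of degree at most $r$. In particular $\mathbb Ea'=z_k$. Therefore
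$$\mathbb E\nu^2\le2z_k,\qquad \mathbb E_{R,S}[\nu\phi_R]\ge z_k/2. \tag{3}$$

Expand $\nu=\sum_{|I|>r}\hat\nu_I\chi_I$ in the orthonormal product basis of $\mu$, omitting items with $p_i\in\{0,1\}$. The conditional expectation $\nu_R=\mathbb E[\nu\mid S\setminus R]$ retains exactly the terms with $I\cap R=\emptyset$. Thus
$$\mathbb E_{R,S}\,\nu_R^2=\sum_I(1-\beta)^{|I|}\hat\nu_I^2\le2z_ke^{-\beta r}.$$
Since $\phi_R$ depends only on $S\setminus R$, (3) and the Cauchy–Schwarz inequality give
$$z_k/2\le\mathbb E_{R,S}[\nu_R\phi_R]\le\sqrt{2z_ke^{-\beta r}\pi_k}.$$
Hence $z_k\le8e^{-\beta r}\pi_k$. Summing over $k$ proves the lemma. $\Box$

We return to the theorem. By Lemma 3, $\sum_kz_k\le\epsilon/25$. By Markov's inequality, with probability at least $5/6$ the optimal polynomials have total empirical loss at most $\epsilon/4$, and then so do the $P_k$. Each error of $c_k$ incurs a loss of at least $1/2$, so the total empirical error is at most $\epsilon/2$.

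Polynomial threshold functions of degree $r$ have VC dimension at most $(n+1)^r$. By uniform convergence, with probability at least $5/6$ the true and empirical errors differ by at most $\epsilon/(2N)$ at every occupied level. Unoccupied levels have error zero. Lemma 2(b) completes the proof. $\Box$

## 4 General Error

We now remove $\epsilon$ from the exponent of the sample size.

Write $\bar f=\min\{f,1\}$. In this section, *poly* denotes a quantity bounded by $(n/\epsilon)^C$, where $C$ depends only on parameters that have been declared fixed. A family of functions is *small* if it has at most $2^{\mathrm{poly}}$ members. The following operations preserve smallness:

- replacing $\epsilon$ by $\epsilon/\mathrm{poly}$ in the construction of a family;
- taking the union of $2^{\mathrm{poly}}$ small families;
- forming all minima, maxima or medians of poly members.

**Definition 4.** A class of functions is *compressible* if the following holds for each fixed $\xi\in(0,1)$. For every $n$, $\epsilon$ and product distribution on at most $n$ items, there is a small family that contains, for each $f$ in the class, a function $h$ with $\P[|h-\bar f|>\xi]\le\epsilon$.

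The family may depend on the distribution but not on $f$. We will show that non-negative submodular functions are compressible, and derive from this a small family $\mathcal C$ of $\{0,1\}$-valued functions for use in the following learner.

**Algorithm 2** (Level-wise Error Minimization)

1. Draw $O\big(N^2\log(N|\mathcal C|)/\epsilon^2\big)$ examples.
2. For each integer level $k$ that occurs in the sample, choose $c_k\in\mathcal C$ with minimum empirical error at level $k$. Set $c_k=0$ for all other $k$.
3. Return the function $h$ of Lemma 2(b).

The analysis needs four lemmas. The first says that if a function that is simple in one block of items lies below a function that is simple in the other block, then some function between them is simple in both. When the items are split into two blocks, we write $x$ and $y$ for the two independent parts of $S$.

**Lemma 4.** *Let $\mathcal G$ be a small family of functions of $x$. Let $\mathcal L$ be a small family of functions of $y$ with values in a common set of $K$ numbers, where $K$ is fixed. Put $\tau=\epsilon^3/(81K)$. There is a small family $\mathcal H$ with the following property. Suppose that $g_y\in\mathcal G$ is chosen for each $y$, that $\ell_x\in\mathcal L$ is chosen for each $x$, and that $\P[g_y(x)>\ell_x(y)]\le\tau$. Then some $h\in\mathcal H$ satisfies*
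$$\P[g_y(x)\le h(x,y)\le\ell_x(y)]\ge1-\epsilon .$$

*Proof:* Let $\sigma=\epsilon^2/(27K)$ and $M=\lceil(n+1+\log_2|\mathcal L|)/\sigma^2\rceil$. We define one member of $\mathcal H$ for each list $(y_s,g_s)_{s\le M}$ with $g_s\in\mathcal G$. There are at most $(2^n|\mathcal G|)^M$ lists, so $\mathcal H$ is small.

Given a list and a set $x$, let $V_x$ consist of those $\ell\in\mathcal L$ for which $\ell(y_s)<g_s(x)$ holds for at most $2\sigma M$ indices $s$. If $V_x$ is empty, put $h(x,\cdot)=0$. Otherwise initialize $h(x,\cdot)$ to a member of $V_x$. As long as some $\ell\in V_x$ has $\P_y[\ell(y)<h(x,y)]>\epsilon/3$, replace $h(x,\cdot)$ by its minimum with $\ell$. All choices follow a fixed ordering of $\mathcal L$.

Each replacement lowers the expected rank of $h(x,y)$ among the $K$ values by more than $\epsilon/3$. So the final $h(x,\cdot)$ is a minimum of at most $3K/\epsilon$ members of $V_x$.

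Now let $g_y$ and $\ell_x$ be given, and put $q(x,\ell)=\P_y[\ell(y)<g_y(x)]$. By Hoeffding's inequality and a union bound, there are $y_1,\dots,y_M$ whose empirical frequencies estimate every $q(x,\ell)$ within $\sigma$. Let $h$ correspond to the list $(y_s,g_{y_s})_{s\le M}$.

By Markov's inequality, $q(x,\ell_x)\le\sigma$ except with probability $\tau/\sigma=\epsilon/3$ over $x$. For such an $x$ we have $\ell_x\in V_x$, and hence $\P_y[h(x,y)>\ell_x(y)]\le\epsilon/3$. Moreover, every $\ell\in V_x$ has $q(x,\ell)\le3\sigma$, so
$$\P_y[h(x,y)<g_y(x)]\le(3K/\epsilon)\cdot3\sigma=\epsilon/3.$$
Adding the three errors proves the lemma. $\Box$

The second lemma treats monotone functions with known bounds on their marginal values. After smoothing, such a function is affine in a $\rho$-random block of items up to an error of order $\rho^2$. We use Lemma 4 to remove one block at a time.

**Lemma 5.** *Fix $\xi,\theta\in(0,1)$. For every $Q\subseteq E$, product distribution on $2^Q$ and vector $w\ge0$, there is a small family with the following property. If $f:2^Q\to[0,1]$ is monotone and submodular with $f(i\mid\emptyset)\le w_i$ for all $i$, then some member $h$ satisfies*
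$$\P[f(S)-\xi\le h(S)\le f(S)+\xi+\theta w(S)]\ge1-\epsilon .$$

*Proof:* Let $\rho=\xi\theta/4$. Call $g:2^Q\to[0,1]$ *smooth* if it is monotone and submodular, $g(i\mid\emptyset)\le w_i$ for all $i$, and a $\rho$-random set $P$ satisfies
$$\mathbb E_P\,g(i\mid S\setminus P)-g(i\mid S)\le\theta w_i/2\quad\text{for all }S\text{ and }i\notin S. \tag{4}$$
Fixing some items to be present or absent preserves smoothness, because deleting fewer items can only lower a marginal value.

*Smoothing.* Let $R_s$ be $e^{-s}$-random and define
$$g(S)=\frac1\xi\int_0^\xi\mathbb E f(S\cap R_s)\,ds.$$
This function is monotone and submodular with $g(i\mid\emptyset)\le w_i$. Monotonicity and Lemma 1 with $m=1$ give $f-\xi\le g\le f$.

To verify (4), put $\psi(s)=\mathbb E f(i\mid S\cap R_s)$, which is non-decreasing in $s$ with values in $[0,w_i]$. Let $d=-\ln(1-\rho)\le2\rho$. The left side of (4) equals
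$$\frac1\xi\int_0^\xi e^{-s}\big(\psi(s+d)-\psi(s)\big)\,ds\le\frac{d\,w_i}{\xi}\le\frac{\theta w_i}2 .$$
Thus $g$ is smooth.

*Induction.* Let $\theta_j=(1-\rho/4)^j$, let $J$ be the first index with $\theta_J\le\theta$, and let $\zeta=1/\lceil(J+1)/\xi\rceil$. Both $J$ and $\zeta$ are constants. We claim that for each $j\le J$, and for all $Q$ and $\epsilon$, there is a small family that contains, for every smooth $g$, a function $h$ with
$$\P[g(S)\le h(S)\le g(S)+\theta_jw(S)+(j+1)\zeta]\ge1-\epsilon. \tag{5}$$
The case $j=J$ implies the lemma. For $j=0$, round $g(\emptyset)$ up to a multiple of $\zeta$ and add $w(S)$.

Assume the claim for some $j<J$. Let $t=\lceil4n/\rho\rceil$ and $\epsilon'=\epsilon/(2t)$. Fix $P\subseteq Q$, write $x=S\setminus P$ and $y=S\cap P$, and define
$$a_x(y)=g(x)+\sum_{i\in y}g(i\mid x)\ \ge\ g(S).$$
Let $\ell_x$ be $\min\{a_x,1\}$ rounded up to a multiple of $\zeta$. It is determined by $1/\zeta$ linear threshold functions of $y$, and there are only $2^{O(n^2)}$ of those. So all possible $\ell_x$ lie in one small family $\mathcal L$ with $K=1+1/\zeta$ values.

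Let $\tau=\epsilon'^3/(81K)$ and $e(x)=\theta_jw(x)+(j+1)\zeta$. For each $y$, apply the induction hypothesis with error $\tau$ to the smooth function $x\mapsto g(x\cup y)$. This gives functions $g_y$ from one small family such that, with probability at least $1-\tau$,
$$g_y(x)-e(x)\le g(S)\le g_y(x).$$
Since $g(S)\le\ell_x(y)$, Lemma 4 applies with error $\epsilon'$ to $g_y-e$ and $\ell_x$. Adding $e$ back, we obtain a function $h_P$ from a small family such that, with probability at least $1-2\epsilon'$,
$$g(S)\le h_P(S)\le g(S)+\Delta(P,S)+(j+2)\zeta, \tag{6}$$
where $\Delta(P,S)=a_x(y)-g(S)+\theta_jw(x)\ge0$.

Now fix $S$ and let $P$ be $\rho$-random. Submodularity gives
$$a_x(y)-g(S)\le\sum_{i\in S\cap P}\big(g(i\mid S\setminus P)-g(i\mid S\setminus\{i\})\big).$$
Condition on $i\in P$ in each term and apply (4) to $S\setminus\{i\}$. Since $\theta<\theta_j$,
$$\mathbb E_P\,\Delta(P,S)\le\big(\rho\theta/2+(1-\rho)\theta_j\big)w(S)\le(1-\rho/2)\theta_jw(S).$$
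By Markov's inequality, $\Delta(P,S)\le\theta_{j+1}w(S)$ with probability at least $\rho/4$.

As $2^n(1-\rho/4)^t<1$, there are sets $P_1,\dots,P_t$ such that every $S$ satisfies this inequality for at least one of them. By (6) and a union bound, $h=\min_lh_{P_l}$ satisfies (5) for $j+1$. The functions obtainable in this way form a small family, which completes the induction. $\Box$

The third lemma removes the bounds on the marginal values. We replace a sparse random part of $S$ by a stored set, relative to which the remaining items of $S$ have bounded total marginal value.

**Lemma 6.** *Non-negative monotone submodular functions are compressible.*

*Proof:* Truncating a monotone submodular function preserves both properties, so we may assume $f=\bar f$. Fix $\xi$, and put $\beta=\xi/8$, $\theta=\xi\beta/8$, $t=8n+1$ and $M=\lceil2t/\epsilon\rceil$.

Fix $R\subseteq E$ and write $x=S\setminus R$ and $y=S\cap R$. For $A\subseteq R$, let $w^A_i$ be $f(i\mid A)$ rounded up to a multiple of $1/n$. There are at most $(n+1)^n$ possible vectors $w^A$. Define
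$$s_x(A)=f(x\cup A)+\theta w^A(x).$$
If $A_1,\dots,A_M$ are independent copies of $y$, then by symmetry $s_x(y)<\min_ls_x(A_l)$ has probability at most $1/(M+1)$. Fix $A_1,\dots,A_M$ for which this bound holds over $S$ alone.

Apply Lemma 5 with error $\epsilon/(2tM)$ to each function $x\mapsto f(x\cup A_l)$, using the vector $w^{A_l}$. Let $h_R$ be the minimum of the resulting functions. It belongs to a small family, and with probability at least $1-\epsilon/t$,
$$f(x)-\xi\le h_R(S)\le\min_ls_x(A_l)+\xi\le f(S)+\theta w^y(x)+\xi. \tag{7}$$

Now fix $S$ and let $R$ be $\beta$-random. Lemma 1 gives $\mathbb E_R[f(S)-f(x)]\le\beta$. Next, conditioning on $R\setminus\{i\}$ in each term gives
$$\mathbb E_R\sum_{i\in x}f(i\mid y)=\frac{1-\beta}\beta\,\mathbb E_R\sum_{i\in y}f(i\mid y\setminus\{i\})\le\frac{1-\beta}\beta,$$
because the last sum is at most $f(y)\le1$ by submodularity. Rounding adds at most $1$, so $\mathbb E_R\,w^y(x)\le1/\beta$. By Markov's inequality, with probability at least $3/4$ both $f(S)-f(x)\le\xi$ and $\theta w^y(x)\le\xi$.

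By Hoeffding's inequality and $2^ne^{-t/8}<1$, there are sets $R_1,\dots,R_t$ such that, for every $S$, a majority of them satisfy both inequalities. By (7), the median of $h_{R_1},\dots,h_{R_t}$ is within $2\xi$ of $f$ with probability at least $1-\epsilon$. Since $\xi$ was arbitrary, the lemma follows. $\Box$

**Corollary 1.** *Let $X,Y\subseteq E$ be disjoint. Consider the non-negative functions $G(x,y)$ of $x\subseteq X$ and $y\subseteq Y$ that are submodular and non-decreasing in $x$, and submodular and non-increasing in $y$. This class is compressible.*

*Proof:* For fixed $x$, the function $G$ is monotone and submodular in $Y\setminus y$, which again has a product distribution. Apply Lemma 6 in each block with error $\tau/2$, where $\tau$ is as in Lemma 4 with $K=\lceil1/\xi\rceil+3$. Clip the approximations to $[0,1]$.

Subtract $\xi$ from the approximations in the first block. Add $\xi$ to those in the second block and round up to a multiple of $\xi$. With probability at least $1-\tau$, the resulting functions satisfy
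$$\bar G-2\xi\le g_y(x)\le\bar G\le\ell_x(y)\le\bar G+3\xi.$$
Lemma 4 gives a function within $3\xi$ of $\bar G$ with probability at least $1-2\epsilon$. Rescaling $\xi$ and $\epsilon$ finishes the proof. $\Box$

The last lemma removes monotonicity. Only a few items have a high price in Lemma 1. We guess two sparse random sets that contain these items and make the function monotone in each of the two sets. Sparsity keeps the loss small, and the remaining items are handled by concentration.

We use the following inequality from [17], which is based on [3]. If $Z$ is a non-negative submodular function of independent bits with all marginal values in $[-\eta,\eta]$, then for every $v>0$,
$$\P[|Z-\mathbb EZ|\ge v]\le2\exp\left(-\frac{v^2}{\eta(4\mathbb EZ+2v)}\right). \tag{8}$$

**Lemma 7.** *Non-negative submodular functions are compressible.*

*Proof:* Fix $\xi$. Put $\beta=\xi/8$, $t=\lceil2/\xi\rceil$ and $L=\ln(n/\epsilon)\ge1$. Define
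$$D=\frac6{\xi^2}\Big(2\ln\frac1\beta+1+\ln(12t)\Big),\qquad\eta_s=\frac1{D^sL}\quad(0\le s\le t).$$
For an index $s<t$ and a partition $E=X\cup Y\cup W$, let
$$\Phi(S)=\min\big\{f(T)+\eta_{s+1}|(S\triangle T)\cap W|\ :\ S\cap X\subseteq T,\ \ T\cap Y\subseteq S\big\}.$$
Taking $T=S$ shows that $0\le\Phi\le f$. The function $\Phi$ is non-decreasing in $S\cap X$, is non-increasing in $S\cap Y$, and has marginal values in $[-\eta_{s+1},\eta_{s+1}]$ on $W$.

It is also submodular. If $T,T'$ are optimal for $S,S'$, then $T\cup T'$ and $T\cap T'$ are feasible for $S\cup S'$ and $S\cap S'$, and no item contributes more to the two penalties than it did before.

*Step 1: a maximum of few functions $\Phi$ approximates $f$.* Fix $S$. If $f(S)>1$, divide the prices of Lemma 1 by $f(S)$. Since $f\ge0$, in either case we obtain $w\ge0$ with $w(E)\le2$ and
$$f(T)\ge\bar f(S)-w(S\triangle T)\quad\text{for all }T. \tag{9}$$
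The $t$ sets $B_s=\{i:\eta_{s+1}\le w_i<\eta_s\}$ are disjoint, so $w(B_s)\le\xi$ for some $s<t$. For this $s$ let $H=\{i:w_i\ge\eta_s\}$. Then $|H|\le2/\eta_s$.

Place each item independently in $X$, $Y$ or $W$ with probabilities $\beta$, $\beta$ and $1-2\beta$. With probability $\beta^{|H|}$ we have $H\cap S\subseteq X$ and $H\setminus S\subseteq Y$. Independently of this, $w((X\cup Y)\setminus H)$ has mean at most $4\beta$, so it is at most $\xi$ with probability at least $1/2$.

Suppose that both events occur. Then every feasible $T$ agrees with $S$ on $H$, and the penalty covers the price of each item in $W\setminus B_s$. By (9),
$$\Phi(S)\ge\bar f(S)-w(B_s)-w((X\cup Y)\setminus H)\ge\bar f(S)-2\xi .$$

For each $s<t$, draw $K_s=\lceil2n\beta^{-2/\eta_s}\rceil$ independent partitions. Each $K_s$ is poly, because $1/\eta_s=O(L)$. The probability that none of the partitions serves a given $S$ is at most $e^{-n}<2^{-n}$. Hence there is a list of $\sum_sK_s$ functions $\Phi$ such that
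$$\bar f-2\xi\le\max_\Phi\bar\Phi\le\bar f\quad\text{everywhere.} \tag{10}$$

*Step 2: averaging over $W$.* For each $\Phi$ in the list, let $G=\mathbb E[\Phi\mid S\setminus W]$. Condition on $S\setminus W$ and apply (8) with $v=\xi\max\{G,1\}$. Since $|\Phi-G|<v$ implies $|\bar\Phi-\bar G|\le\xi$, we get
$$\P[|\bar\Phi-\bar G|>\xi]\le2\exp(-\xi^2D^{s+1}L/6).$$
By the choice of $D$, the sum of these probabilities over the list is at most
$$\sum_{s<t}6n\exp\Big(\big(2\ln\tfrac1\beta-\tfrac{\xi^2D}6\big)D^sL\Big)\le t\cdot\frac{6ne^{-L}}{12t}=\frac\epsilon2 .$$

Each $G$ belongs to the class of Corollary 1. Approximate each $\bar G$ within $\xi$ with error $\epsilon/(2\sum_sK_s)$, and let $h$ be the maximum of these approximations. There are only $3^n$ partitions, so $h$ lies in a small family that does not depend on $f$. By (10), $|h-\bar f|\le4\xi$ with probability at least $1-\epsilon$. $\Box$

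We can now prove the main theorem.

**Theorem 2.** *For every $\gamma\in(0,1]$ there is a constant $C$ such that every non-negative submodular function can be learned in the sense of (1), under every product distribution, from $(n/\epsilon)^C\log(1/\delta)$ examples.*

*Proof:* We first construct $\mathcal C$. Put $\xi=(b^{-2}-b^{-3})/3$ and $\epsilon'=\epsilon/(4N)$. Apply Lemma 7 with these parameters to every product distribution whose probabilities are multiples of $\epsilon'/n$. The union $\mathcal H$ of the resulting families is small.

Every product distribution is within total variation distance $\epsilon'$ of one of these distributions. So under the unknown $\mu$, every non-negative submodular $F$ has some $h\in\mathcal H$ with $\P[|h-\bar F|>\xi]\le2\epsilon'$. Let $\mathcal C$ consist of the zero function and the functions
$$\mathbf 1[b^{-2}-\xi\le h\le b^{-1}+\xi],\qquad h\in\mathcal H.$$

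Fix a level $k$ and take $F=f/b^{k+2}$. If $\kappa(S)=k$, then $\bar F(S)\in[b^{-2},b^{-1})$. If $|\kappa(S)-k|\ge2$, then $\bar F(S)<b^{-3}$ or $\bar F(S)=1$, and such values are at distance at least $3\xi$ from that interval. Hence some $c\in\mathcal C$ has $\mathrm{err}_k(c)\le2\epsilon'$.

Run Algorithm 2. By Hoeffding's inequality, with probability at least $2/3$ all empirical errors at occupied levels are within $\epsilon'$ of the true errors. Each $c_k$ minimizes the empirical error, including when level $k$ is absent from the sample. Thus $\mathrm{err}_k(c_k)\le4\epsilon'=\epsilon/N$ at every occupied level, and Lemma 2(b) gives (1). The sample size is poly, and the confidence is raised as in Section 2.2. $\Box$

## 5 Lower Bounds

The exponent in Theorem 2 must depend on $\gamma$, and submodularity cannot be weakened to the XOS property.

**Theorem 3.** *The following hold as $n\to\infty$, even when the product distribution is known.*

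*(a) Fix $\gamma\le1/2$, $\epsilon\le\sqrt\gamma/15$ and $\delta\le1/2$, and let $k=\lfloor1/(2\gamma)\rfloor$. Learning monotone submodular functions within a factor of $1+\gamma$ requires more than $\frac12\binom nk$ examples and value queries in total.*

*(b) For every $\alpha\ge1$ and integer $d\ge2$ there are constants $\epsilon,\delta>0$ for which learning XOS functions within a factor of $\alpha$ requires $\Omega(n^d)$ examples.*

*Proof:* (a) For a uniformly random family $\mathcal B$ of $k$-element sets, let
$$f(S)=\min\{|S|,k\}-\tfrac12\mathbf 1[S\in\mathcal B].$$
For $i\notin S$, the marginal value $f(i\mid S)$ equals $1$ if $|S|<k-1$, lies in $\{\frac12,1\}$ if $|S|=k-1$, lies in $\{0,\frac12\}$ if $|S|=k$, and equals $0$ otherwise. So $f$ is monotone and submodular. Take $p_i=k/n$. Then $\P[|S|=k]$ tends to $e^{-k}k^k/k!>1/(3\sqrt k)$.

Since $k/(k-\frac12)>1+\gamma$, no prediction is correct for both possible values of a $k$-element set. Each example or query reveals the status of at most one such set. If at least half of them remain unseen, then each of these is predicted wrongly with probability at least $1/2$, independently given the learner's view. With probability $1-o(1)$, at least a fifth of all $k$-element sets are therefore predicted wrongly. The error then exceeds $1/(15\sqrt k)>\epsilon$.

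(b) Choose a uniformly random $d$-uniform hypergraph on $E$. Call a set a clique if all its $d$-element subsets are edges. The function $f(S)=\max_A|S\cap A|$, with $A$ ranging over cliques, is XOS. Take $p_i=1/n$ and $k=\lceil\alpha d\rceil$.

The labels of $M$ examples depend only on the $d$-element sets that the examples contain, and the expected number of these is at most $M$. Suppose $M=o(n^d)$. With probability $1/(e\,k!)-o(1)$, a fresh set $S$ has size $k$ and contains none of them.

Given this event and the examples, each of the values $f(S)=k$ and $f(S)=d-1$ has probability $q=2^{-\binom kd}$. No prediction is correct for both. The expected error thus exceeds $q/(3\,k!)$ for large $n$, which rules out $\epsilon=\delta=q/(6\,k!)$. $\Box$

For $\epsilon=\sqrt\gamma/15$, part (a) shows that the exponent in Theorem 1 is optimal up to a factor of $O(\log(1/\gamma))$.

## 6 Conclusion

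We have shown that product distributions allow all non-negative submodular functions to be PMAC-learned within any constant factor greater than one from polynomially many examples. No monotonicity or Lipschitz assumption is needed, and for constant error the running time is polynomial as well. Two questions remain. We do not know whether the running time can be polynomial in $n$ and $1/\epsilon$ simultaneously. Also, our proof gives an exponent $C(\gamma)$ that is exponential in a power of $1/\gamma$, whereas the lower bound is linear in $1/\gamma$.
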